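# Chance Comes for Free: Quantum Planning with KL Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning under a Kullback-Leibler (KL) penalty to a reference policy is a basic task in reinforcement learning and in inference-time alignment. With deterministic dynamics, the optimal value is a partition function, and the number of simulated trajectories needed to estimate it does not depend on the horizon. Random transitions or an opponent turn it into a deeply nested expectation. We show that neither costs anything to a quantum planner. For returns in $[0,1]$, inverse temperature $\beta\ge1$ and accuracy $\varepsilon\le 1/(20\beta)$, the minimax number of trajectories simulated in superposition is $\Theta(e^{\beta/2}/(\beta\varepsilon))$. The upper bound holds for every horizon, state space and action space. We also give a gate-efficient planner that samples from the optimal policy. In contrast, classical planners need $H^{\Omega(\beta/\ln\beta)}$ trajectories at horizon $H\ge\beta^2$, for large $\beta$. Regularized planning therefore admits a superpolynomial quantum speedup, with no structural assumption on the environment.

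## 1 Introduction

A planner uses a simulator to evaluate a state, or to choose an action, without enumerating the state space. Sparse sampling [12] does so at a cost exponential in the horizon, and regularization is known to help. SmoothCruiser [8] estimates entropy-regularized values of Markov decision processes (MDPs) and turn-based games with $\tilde O(\varepsilon^{-4})$ calls, the other parameters being fixed. Meunier et al. [17] obtain a cost polynomial in $1/\varepsilon$ for general action spaces, when the discount factor is small enough. Sharp bounds exist in the tabular case, but they grow with the number of states [16]. Deterministic MDPs are much simpler. Their exponentiated value is a plain expectation [19], so reweighting complete rollouts suffices, as in inference-time alignment [9].

Known quantum speedups for general planning problems are polynomial. This is so for tabular MDPs [20], for nested expectations [2] and for game trees [6]. Larger speedups are known for environments built around an algebraic problem [4], and for Boolean trees that satisfy a strong promise [21, 13]. To our knowledge, it was open whether planning with an arbitrary simulator admits more than a polynomial speedup.

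We show that it does, by determining the quantum query complexity of KL-regularized planning up to a universal constant. The bound has two notable features: 1) it is independent of the horizon, 2) it is the same for a stochastic two-player game as for a single deterministic decision. It comes from an exact identity, which writes a change in the value as an average of the changes in the returns, with no loss from one stage to the next.

We then address running time. We reduce the Bellman recursion to one well-conditioned linear system, and solve it with a circuit that samples from the optimal policy. Finally, we prove a classical lower bound in the same model. For $\beta=\ln H$, the quantum planner runs in polynomial time, while any classical planner needs $H^{\Omega(\ln H/\ln\ln H)}$ trajectories.

Our main assumption is that the simulator can be run on a superposition of random seeds. This is possible in principle whenever its code is available. Classical planners are given the same control over the seeds.

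## 2 Background and Notations

A game has $H$ stages. At stage $h$, in state $s$, a player picks an action $a$. A reward $r_h$ and a next state $s'$ are then drawn. We set $\sigma_h=1$ if the player maximizes and $\sigma_h=-1$ if it minimizes. An MDP has $\sigma_h=1$ throughout. The return $\sum_h r_h$ lies in $[0,1]$ on every trajectory. Given a reference policy $\mu$ and $\beta\ge1$, the regularized values [7] are defined by $V_{H+1}=0$ and

$$Q_h(s,a)=\mathbb E[r_h+V_{h+1}(s')\mid s,a],\qquad V_h(s)=\frac{\sigma_h}{\beta}\ln\mathbb E_{a\sim\mu_h(\cdot|s)}e^{\sigma_h\beta Q_h(s,a)}.$$

The optimal policy is $\pi^*_h\propto\mu_he^{\sigma_h\beta Q_h}$, and $V^*$ is the value of the initial state. For an MDP, $V^*=\max_\pi\{J(\pi)-\mathrm{KL}(\pi\|\mu)/\beta\}$, where $J$ is the expected return and the divergence is between trajectory laws.

The simulator draws each reference action and each transition from a fixed number of fair bits. We concatenate these bits, in order of use, into a seed $x\in\{0,1\}^n$. The resulting return is $r(x)$, a $B$-bit number. Each bit has a sign $\sigma$: that of the player if it serves to draw an action, and $0$ if it serves to draw a transition. We call the latter *chance bits*.

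A classical query evaluates $r(x)$. A quantum query applies $|x,y\rangle\mapsto|x,y\oplus r(x)\rangle$. In both cases, **one query is one simulated trajectory**. The planner knows $n$, $\beta$ and the signs. The function $r$ is arbitrary.

Write $p(b|u)=\frac12$ for the reference probability of bit $b$ after the prefix $u$. Set $v(x)=\beta(r(x)-\frac12)$ on complete seeds. For a prefix $u$ whose next bit has sign $\sigma$, set

$$v(u)=\begin{cases}\sigma\ln\sum_b p(b|u)e^{\sigma v(ub)}&\text{if }\sigma=\pm1,\\ \sum_b p(b|u)v(ub)&\text{if }\sigma=0,\end{cases}\qquad \pi^*(b|u)=p(b|u)e^{\sigma(v(ub)-v(u))}.\tag{1}$$

These three means commute with adding a constant, and consecutive means of the same sign merge into one. Hence the root value is $v_*=\beta(V^*-\frac12)$, and a seed drawn from $\pi^*$ produces a trajectory of the optimal policy. All values lie in $[-\beta/2,\beta/2]$. We will use

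$$\theta=\tanh(\beta/4),\qquad W=\frac1{1-\theta^2}=\cosh^2(\beta/4)\le e^{\beta/2},\qquad \Phi(y)=\frac1{1+e^{-y}}.$$

## 3 Linearized Bellman Recursions

We give two linear forms of recursion (1). The first yields the optimal number of queries and the second an efficient circuit. The proofs are in Appx. B.1 to B.3.

**Comparing two problems.** Take two return functions $r$ and $r'$, and let primes denote the quantities attached to $r'$.

**Proposition 1.** *There are vectors $\phi_{r,x}$ in a real Hilbert space, each depending only on $r$ and $x$, such that $\sum_x\|\phi_{r,x}\|^2=1$ and, for all $r$ and $r'$,*

$$\sinh\frac{v_*-v'_*}{2}=\sum_x\langle\phi_{r,x},\phi_{r',x}\rangle\,\sinh\frac{v(x)-v'(x)}2.\tag{2}$$

The weights have total mass at most one, whatever the horizon. They also factor into a part that depends on $r$ and a part that depends on $r'$. This factorization is what a quantum algorithm needs.

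**Chance as a game.** A fair coin can be replaced by one move of each player. Let $m$ be a power of two. The maximizer picks $j\in\{0,\dots,m-1\}$, using $\log_2m$ bits with uniform reference. The minimizer then picks the original bit, with reference probabilities $\cos^2(\pi j/m)$ for $0$ and $\sin^2(\pi j/m)$ for $1$. The return ignores $j$.

**Proposition 2.** *Let $m\ge4$ and $\nu=m\theta^{m-1}\le1$. Replacing every chance bit in this way changes $v_*$ by at most $n\nu$. It changes the optimal law of the original bits by at most $n^2\nu$ in total variation.*

**Solving one problem.** Now consider (1) with no chance bit and an arbitrary reference law $p$. On $L^2(p)$, let $E_i$ be the conditional expectation given the first $i$ bits, and let $\sigma_i$ be the sign of bit $i$. Define

$$\Gamma=\sum_{i\ge1}\sigma_i(E_i-E_{i-1}).$$

This operator does not depend on $r$. It sends the constant function $\mathbf 1$ to zero and is unitary on $\mathbf 1^\perp$. Let $R$ be multiplication by $\rho(x)=\tanh(v(x)/2)$, so that $\|R\|\le\theta<1$.

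**Proposition 3.** *Let $\psi=(I-\Gamma R)^{-1}\mathbf 1$ and $\rho_*=\tanh(v_*/2)$. Then $\psi>0$,*

$$\langle\mathbf 1,R\psi\rangle=\rho_*,\qquad\text{and}\qquad p(x)\,(1-\rho(x)^2)\,\psi(x)^2=(1-\rho_*^2)\,\pi^*(x).$$

Both the value and the optimal policy can thus be read from a linear system whose condition number is at most $(1+\theta)/(1-\theta)=e^{\beta/2}$.

*Table 1: The three kinds of bits.*

| owner | mean applied to $e^v$ | electrical analogue |
|---|---|---|
| maximizer | arithmetic | parallel connection |
| minimizer | harmonic | series connection |
| chance | geometric | series pairs placed in parallel |

**Links to existing algorithms.** Table 1 identifies $e^{v_*}$ with an effective conductance. Jeffery and Kimmel [11] use the series-parallel correspondence to evaluate Boolean formulas, and Ito and Jeffery [10] estimate effective resistances. Prop. 2 discretizes the classical representation of the geometric mean as a mixture of harmonic means [14]. The system of Prop. 3 has the form used by Eyre and Milton [5] for composite materials, with martingale differences in place of gradient and divergence-free fields. Our circuit for it follows the transducer construction of Belovs et al. [1]. The closest speedup is that of Zhan et al. [21] and Kimmel [13]. They evaluate Boolean trees promised to have few "faults" along each path, and [13] does so at a query cost independent of the depth. Here the KL penalty replaces the promise, and chance moves are allowed.

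## 4 Theoretical Analysis

All constants in $O$, $\Omega$ and $\Theta$ are universal.

**Analysis of the query complexity.** Our main result is proved in Appx. B.4.

**Theorem 1.** *Let $\beta\ge1$ and $0<\varepsilon<1/2$. For every $n$, $B$ and choice of signs, a quantum algorithm estimates $V^*$ within $\varepsilon$, with probability at least $2/3$, using*

$$O\!\left(\frac{e^{\beta/2}}{\beta\varepsilon}\right)$$

*queries. If $\varepsilon\le1/(20\beta)$, this order is necessary, already for deterministic MDPs with $H=1$ and sufficiently many actions.*

We comment on each parameter.

**Horizon.** It does not appear, even through a logarithm. Nesting a quantum mean estimator along the Bellman recursion would instead multiply the cost at every stage. The sizes of the state and action spaces do not appear either.

**Accuracy.** The rate $1/\varepsilon$ is that of estimating a single mean [3]. It holds at every temperature, with no contraction condition.

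**Temperature.** The factor $e^{\beta/2}$ is the cost of a quantum search for a good action of reference probability $e^{-\beta}$. The theorem says that no stochastic game is harder than counting such actions.

**Analysis of the running time.** Thm. 1 does not bound the work between queries, and it does not produce actions. The next result, proved in Appx. B.5, does both.

**Theorem 2.** *Let $\beta\ge1$, $0<\delta\le1/3$ and $\Lambda=\ln(2\beta/\delta)$. There are explicit quantum algorithms that*

1. *output a seed whose law is within $\delta$ of $\pi^*$ in total variation, using $O(e^{\beta/2}\Lambda^2)$ queries;*
2. *estimate $V^*$ within $\delta/\beta$ with probability at least $1-\delta$, using $O(e^{\beta/2}\Lambda^2/\delta)$ queries.*

*Both use $n\cdot\mathrm{poly}(\beta,B,\ln(n/\delta))$ elementary gates per query.*

To act in an MDP, run the sampler from each visited state with $\delta=\varepsilon/H$, and play the first action of its output. The resulting policy $\hat\pi$ has a trajectory law within $\varepsilon$ of the optimal one. Therefore, for every policy $\pi$,

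$$J(\hat\pi)\ge J(\pi)-\mathrm{KL}(\pi\|\mu)/\beta-\varepsilon.$$

Taking $\beta=\varepsilon^{-1}\ln C\geq 1$, we compete up to $2\varepsilon$ with every policy whose trajectory density relative to $\mu$ is at most $C$. The cost is $\tilde O(C^{1/(2\varepsilon)})$ trajectories per decision.

**Analysis of classical planners.** To establish a speedup, we need a lower bound that holds even when the planner chooses its seeds. It is proved in Appx. B.6.

**Theorem 3.** *Consider MDPs of horizon $H$ with two actions, a uniform reference, returns in $\{0,1\}$ and $n=O(H^2)$. Any classical randomized algorithm that estimates $V^*$ within $\varepsilon$ with probability at least $2/3$ makes at least $\frac12H^{L/4}$ queries in the worst case, in each of the following settings:*

- *(a) $\beta\ge3$, $H\ge\beta^2$, $\varepsilon=1/10$ and $L=\lfloor\beta/(72\ln\beta)\rfloor$;*
- *(b) $\beta=1$, $H\ge10^6$, $\varepsilon=1/H$ and $L=\lfloor\log_2\log_{1000}H\rfloor$.*

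*In setting (a) with $L\ge1$, the bound also holds for sampling from $\pi^*$ within total variation $1/4$, if one more stage and one more return value are allowed.*

*Table 2: Cost of estimating the value as $H\to\infty$, for $n=O(H^2)$ and $B=O(\ln H)$.*

| regime | classical queries | quantum queries (Thm. 1) | quantum gates and queries (Thm. 2) |
|---|---|---|---|
| $\beta$ large and fixed, $\varepsilon=1/10$ | $H^{\Omega(\beta/\ln\beta)}$ | constant | $\tilde O(H^2)$ |
| $\beta=1$, $\varepsilon=1/H$ | $H^{\Omega(\ln\ln H)}$ | $O(H)$ | $\tilde O(H^3)$ |
| $\beta=\ln H$, $\varepsilon=1/10$ | $H^{\Omega(\ln H/\ln\ln H)}$ | $O(\sqrt H)$ | $\tilde O(H^{5/2})$ |

**Limitations.** First, the separation is in the black-box model. It does not rule out a classical planner that exploits the code of a particular simulator. Second, we need coherent access to the seeds, which a physical environment does not offer. Third, the optimality in Thm. 1 is over all action sets, so problems with few actions, a short horizon and a large $\beta$ can be cheaper. Last, the constants of Thm. 3 are poor, and the separation should be read as asymptotic.

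## 5 Conclusion

We determined the quantum query complexity of KL-regularized planning in MDPs and turn-based stochastic games. It does not depend on the horizon, and a gate-efficient planner attains it up to logarithmic factors. Classical planners are superpolynomially slower. We do not know whether the same holds for simultaneous moves or for other divergences, since both linearizations use the exact form of the KL penalty.

## References

[1] A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.

[2] J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. 2025.

[3] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 2002.

[4] V. Dunjko, Y.-K. Liu, X. Wu, J. Taylor. Exponential improvements for quantum-accessible reinforcement learning. arXiv:1710.11160.

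[5] D. Eyre, G. Milton. A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Applied Physics*, 1999.

[6] E. Farhi, J. Goldstone, S. Gutmann. A quantum algorithm for the Hamiltonian NAND tree. *Theory of Computing*, 2008.

[7] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[8] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[9] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, D. Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.

[10] T. Ito, S. Jeffery. Approximate span programs. *Algorithmica*, 2019.

[11] S. Jeffery, S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum*, 2017.

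[12] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[13] S. Kimmel. Quantum adversary (upper) bound. *Chicago J. Theoretical Computer Science*, 2013.

[14] F. Kubo, T. Ando. Means of positive linear operators. *Mathematische Annalen*, 1980.

[15] T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.

[16] A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

[17] M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

[18] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

[19] E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.

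[20] D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.

[21] B. Zhan, S. Kimmel, A. Hassidim. Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. *ITCS*, 2012.

---

**Content.** Appx. A states the three results on quantum algorithms that we use. Appx. B proves the propositions and theorems, in the order in which they were stated.

## A Facts on Quantum Algorithms

**Fact 1 (adversary upper bound [15]).** Let $D_0,D_1$ be disjoint sets of functions from a finite set to a finite alphabet. Suppose that vectors $w_{r,x}$ satisfy $\sum_x\|w_{r,x}\|^2\le A$ for all $r\in D_0\cup D_1$, and

$$\sum_{x:\,r(x)\ne r'(x)}\langle w_{r,x},w_{r',x}\rangle=1\qquad\text{for all }r\in D_1,\ r'\in D_0.$$

Then $O(A)$ quantum queries distinguish $D_0$ from $D_1$ with error at most $1/3$. The constant does not depend on the alphabet.

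**Fact 2 (counting lower bound [18]).** For $1\le k<k'\le N/2$, distinguishing $N$-bit strings of weight $k$ from those of weight $k'$ with error at most $1/3$ takes $\Omega(\sqrt{Nk}/(k'-k))$ quantum queries.

**Fact 3 (amplitude estimation [3], applied to a Hadamard test).** A real amplitude $\langle0|U|0\rangle$ can be estimated within $\eta$, with failure probability at most $\zeta\le1/3$, from $O(\eta^{-1}\ln(1/\zeta))$ controlled uses of $U$ and $U^{-1}$.

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 1

**Sketch of proof.** We prove a one-bit version of (2). A player's bit contributes the geometric mean of the two optimal policies. A chance bit also contributes a positive definite kernel with unit diagonal, which does not change the norms.

**Proof.** Write $d=v-v'$, and let $\pi,\pi'$ be the two optimal laws. Suppose first that the bit after $u$ has sign $\sigma=\pm1$. By (1),

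$$\sum_b\sqrt{\pi(b|u)\pi'(b|u)}\;e^{\sigma d(ub)/2}=e^{-\sigma(v(u)+v'(u))/2}\sum_b\tfrac12e^{\sigma v(ub)}=e^{\sigma d(u)/2}.$$

Exchanging $r$ and $r'$ gives the same identity with $-d$ in place of $d$. Subtracting the two,

$$\sinh\frac{d(u)}2=\sum_b\sqrt{\pi(b|u)\pi'(b|u)}\,\sinh\frac{d(ub)}2.\tag{3}$$

For a chance bit, set $y(u)=(v(u1)-v(u0))/4$. We have $d(u)=(d(u0)+d(u1))/2$ and $\pi(b|u)=\pi'(b|u)=\frac12$. The formula $\sinh a+\sinh a'=2\sinh\frac{a+a'}2\cosh\frac{a-a'}2$ then gives

$$\sinh\frac{d(u)}2=\frac1{\cosh(y(u)-y'(u))}\sum_b\sqrt{\pi(b|u)\pi'(b|u)}\,\sinh\frac{d(ub)}2.\tag{4}$$

The function $1/\cosh$ is the characteristic function of the probability density $f(t)=1/(2\cosh(\pi t/2))$. Hence the functions $\xi_y(t)=(\cos ty,\sin ty)$ are unit vectors of $L^2(f\,dt;\mathbb R^2)$, with $\langle\xi_y,\xi_{y'}\rangle=1/\cosh(y-y')$. Define

$$\phi_{r,x}=\sqrt{\pi(x)}\ \bigotimes_{i\text{ chance bit}}\xi_{y(x_{<i})}.$$

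Then $\sum_x\|\phi_{r,x}\|^2=\sum_x\pi(x)=1$. Unrolling (3) and (4) from the root gives (2). ∎

### B.2 Proof of Proposition 2

**Proof.** Consider one replaced bit, whose outcomes have values $v_0,v_1\in[-\beta/2,\beta/2]$. Let $z_b=e^{v_b}$ and

$$t=\frac{\sqrt{z_0}-\sqrt{z_1}}{\sqrt{z_0}+\sqrt{z_1}}=\tanh\frac{v_0-v_1}4,\qquad |t|\le\theta.$$

With $\alpha=\pi j/m$, the exponentiated value of the minimizer's move is a Poisson kernel:

$$\left(\frac{\cos^2\alpha}{z_0}+\frac{\sin^2\alpha}{z_1}\right)^{-1}=\sqrt{z_0z_1}\,\frac{1-t^2}{1-2t\cos2\alpha+t^2}=\sqrt{z_0z_1}\sum_{k\in\mathbb Z}t^{|k|}e^{2\mathrm ik\alpha}.$$

Averaging over $j$ keeps the terms where $m$ divides $k$. The two moves therefore compute

$$\mathcal G(v_0,v_1)=\frac{v_0+v_1}2+\ln\frac{1+t^m}{1-t^m}.$$

Since $\theta^m\le\nu/m\le1/4$, the last term lies in $[0,4\theta^m]\subseteq[0,\nu]$. The means in (1) are 1-Lipschitz for the maximum norm. By backward induction, the value of every original prefix changes by at most $n\nu$.

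In (1), $\pi^*(b|u)=\partial v(u)/\partial v(ub)$. By the chain rule, optimal play of the two moves selects $b$ with probability $\partial\mathcal G/\partial v_b$, and

$$\left|\frac{\partial\mathcal G}{\partial v_b}-\frac12\right|=\frac{m|t|^{m-1}(1-t^2)}{2(1-t^{2m})}\le\frac\nu2.$$

For an original player's bit, $\pi^*(1|u)=\Phi(\sigma(v(u1)-v(u0)))$. As $\Phi$ is $\frac14$-Lipschitz, this changes by at most $n\nu/2$. None of these probabilities depends on earlier indices $j$. Summing over the $n$ original bits bounds the total variation by $n^2\nu$. ∎

### B.3 Proof of Proposition 3

**Sketch of proof.** Each player's likelihood ratio is a martingale that moves only on that player's bits. We obtain $\psi$ as a convex combination of the two ratios.

**Proof.** Let $z=e^v$ and $z_*=e^{v_*}$. Define

$$F_+(x)=\prod_{i:\,\sigma_i=1}\frac{z(x_{\le i})}{z(x_{<i})},\qquad F_-(x)=\prod_{i:\,\sigma_i=-1}\frac{z(x_{<i})}{z(x_{\le i})}.$$

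By (1), every factor has conditional mean one under $p$. So $E_iF_\pm$ is the partial product up to $i$, and $(E_i-E_{i-1})F_\pm$ vanishes on the other player's bits. It follows that

$$\Gamma F_+=F_+-\mathbf 1,\qquad \Gamma F_-=\mathbf 1-F_-.$$

The ratio $F_+/F_-$ telescopes, so $z_*F_+(x)=z(x)F_-(x)$. Moreover, $pF_+F_-=\pi^*$.

Set $\psi=(z_*F_++F_-)/(z_*+1)$, which is positive. Since $\rho=(z-1)/(z+1)$,

$$R\psi=\frac{z_*F_+-F_-}{z_*+1}.$$

Applying $\Gamma$ gives $\Gamma R\psi=\psi-\mathbf 1$. As $\|\Gamma R\|<1$, this identifies $\psi$ with $(I-\Gamma R)^{-1}\mathbf 1$. Taking means gives $\langle\mathbf 1,R\psi\rangle=(z_*-1)/(z_*+1)=\rho_*$. Finally,

$$(1-\rho^2)\psi^2=\psi^2-(R\psi)^2=\frac{4z_*F_+F_-}{(z_*+1)^2}=(1-\rho_*^2)F_+F_-.$$

Multiplying by $p$ concludes. ∎

### B.4 Proof of Theorem 1

**Sketch of proof.** Dividing (2) by its left-hand side gives the vectors of Fact 1, and hence a threshold test. A sequence of tests with geometrically decreasing gaps locates the value. The lower bound is a reduction from counting.

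**Proof.** We begin with the test.

**Lemma 1.** *For $c\in\mathbb R$ and $0<g\le\beta$, one can distinguish $v_*\ge c+g/2$ from $v_*\le c-g/2$ with $O(\sinh(\beta/2)/\sinh(g/2))$ quantum queries.*

*Proof.* Let $D_1$ and $D_0$ be the two sets of return functions, in this order. For $r$ in either set, define

$$\chi_r=\left(\sqrt2\,e^{-(j+1/2)|v_*-c|}\right)_{j\ge0}.$$

We use $1/\sinh a=2\sum_{j\ge0}e^{-(2j+1)a}$ for $a>0$. It gives $\|\chi_r\|^2=1/\sinh|v_*-c|\le1/\sinh(g/2)$. For $r\in D_1$ and $r'\in D_0$, it also gives

$$\langle\chi_r,\chi_{r'}\rangle=\frac1{\sinh((v_*-v'_*)/2)}.$$

Next, define vectors of $\mathbb R^2$ by

$$\zeta_{r,x}=\begin{cases}\left(\theta^{-1/2}\sinh\frac{v(x)}2,\ \theta^{1/2}\cosh\frac{v(x)}2\right)&\text{if }r\in D_1,\\[2pt] \left(\theta^{1/2}\cosh\frac{v(x)}2,\ -\theta^{-1/2}\sinh\frac{v(x)}2\right)&\text{if }r\in D_0.\end{cases}$$

As $|v(x)|\le\beta/2$, their squared norms are at most $2\sinh(\beta/4)\cosh(\beta/4)=\sinh(\beta/2)$. For $r\in D_1$ and $r'\in D_0$, we have $\langle\zeta_{r,x},\zeta_{r',x}\rangle=\sinh\frac{v(x)-v'(x)}2$. This vanishes when $r(x)=r'(x)$.

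By Prop. 1, the vectors $w_{r,x}=\chi_r\otimes\phi_{r,x}\otimes\zeta_{r,x}$ satisfy Fact 1 with $A=\sinh(\beta/2)/\sinh(g/2)$. ∎

**Upper bound.** We maintain an interval containing $v_*$, starting from $[-\beta/2,\beta/2]$. At step $j\ge0$ it has length $l_j=\beta(3/4)^j$. Apply Lemma 1 at its midpoint, with $g=l_j/2$. Discard the lowest quarter if the answer is "high", and the highest quarter otherwise. If $v_*$ lies strictly between the two thresholds, both answers are safe.

Stop at the first $J$ with $l_J\le2\beta\varepsilon$. The midpoint is then within $\beta\varepsilon$ of $v_*$. At step $j<J$, take the majority of $O(J-j)$ runs, so that the error probability is at most $4^{-(J-j)}$. These probabilities sum to at most $1/3$. Since $\sinh a\ge a$ and $l_j>2\beta\varepsilon(4/3)^{J-1-j}$, the total cost is

$$\sum_{j<J}O\!\left((J-j)\frac{e^{\beta/2}}{l_j}\right)=O\!\left(\frac{e^{\beta/2}}{\beta\varepsilon}\right).$$

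**Lower bound.** Take one decision among $N=2^n$ actions with a uniform reference. If a fraction $f$ of them has return $1$ and the rest have return $0$, then $\beta V^*=\ln(1+f(e^\beta-1))$. Let $\eta=\beta\varepsilon\le1/20$, and compare

$$f=\frac1{2(e^\beta-1)}\qquad\text{with}\qquad f'=(1+8\eta)f<\frac12.$$

The two values of $\beta V^*$ differ by $\ln(1+8\eta/3)\ge2.4\eta$. For large $N$, the difference still exceeds $2\eta$ after rounding $fN$ and $f'N$ to integers. An $\varepsilon$-accurate estimate then separates the two cases. By Fact 2, this takes $\Omega(1/(\eta\sqrt f))=\Omega(e^{\beta/2}/(\beta\varepsilon))$ queries. ∎

### B.5 Proof of Theorem 2

**Sketch of proof.** We run the iteration $\psi\leftarrow\mathbf 1+\Gamma R\psi$ inside a unitary circuit. The amplitude removed by the contraction $R$ is stored, and Prop. 3 shows that at stationarity it encodes $\pi^*$. A guess $c$ of the value is used to make this amplitude of constant size. The transient decays like $\theta^k$.

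**Proof.** Apply Prop. 2 with $n^2\nu\le\delta/5$. Since $\theta\le e^{-1/(2W)}$, some $m=O(W\ln(nW/\delta))$ suffices. The new game has $n'=O(n(\beta+\ln(n/\delta)))$ bits, none of them a chance bit. Below, $v_*$ and $\pi^*$ refer to this game.

We represent a function $f$ by the vector $\sum_x\sqrt{p(x)}f(x)|x\rangle$ in $\mathcal H=\mathbb C^{2^{n'}}$, and write $|\pi^*\rangle=\sum_x\sqrt{\pi^*(x)}|x\rangle$.

**Implementing $\Gamma$.** Let $U=U_{n'}\cdots U_1$ prepare $\mathbf 1$ from the zero string. Here $U_i$ acts on qubit $i$, is controlled by the earlier qubits, and creates the amplitudes $\sqrt{p(b|u)}$. Each $U_i$ is a Hadamard gate or a rotation by $\pi j/m$. The latter is a product of $\log_2m$ controlled rotations, so $U$ has $O(n')$ gates.

The product $U_i\cdots U_1$ acts only on the first $i$ qubits, and the remaining factors send $|u\rangle|0\rangle$ to $\sum_x\sqrt{p(x|u)}|x\rangle$. Hence $E_i$ is represented by

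$$U\,(I_{\le i}\otimes|0\rangle\langle0|_{>i})\,U^{-1}.$$

So $U^{-1}\Gamma U$ is diagonal. It multiplies a nonzero string by $\sigma_i$, where $i$ is the position of its last $1$. This takes $O(n')$ gates. The zero string corresponds to $\mathbf 1$.

**The circuit.** Fix a guess $c\in[-\beta/2,\beta/2]$ and an integer $N$. Set

$$g=\tanh\frac c2,\qquad h=\sqrt{1-g^2},\qquad t=\tanh\frac{v_*-c}2=\frac{\rho_*-g}{1-g\rho_*}.$$

We work in $\mathcal H\oplus\bigoplus_{k=1}^{2N}(\mathbb Ce_k\oplus\mathcal H_k)$, where $e_k$ is a unit vector and $\mathcal H_k$ is a copy of $\mathcal H$. We call $\mathbb Ce_k\oplus\mathcal H_k$ *slot $k$*. The initial state is $(2N)^{-1/2}\sum_ke_k$. Round $k=1,\dots,2N$ applies two unitaries.

1. For each $x$, rotate the plane spanned by $|x\rangle\in\mathcal H$ and $|x\rangle_k\in\mathcal H_k$, so that $|x\rangle\mapsto\rho(x)|x\rangle+\sqrt{1-\rho(x)^2}\,|x\rangle_k$. This takes two queries, one to compute $r(x)$ and one to erase it.
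2. Apply $\Gamma$ on $\mathbf 1^\perp\subset\mathcal H$, together with $e_k\mapsto-ge_k+h\mathbf 1$ and $\mathbf 1\mapsto he_k+g\mathbf 1$.

**Lemma 2.** *Let $0<\eta\le1/2$ and $N\ge2W\ln(1/\eta)$. The projection of the final state on the slots $k>N$ is within $\eta$, in norm, of*

$$\frac1{\sqrt{2N}}\sum_{k>N}\left(t\,e_k+\sqrt{1-t^2}\,|\pi^*\rangle_k\right).$$

*Proof.* Let $\lambda=h/(1-g\rho_*)$, so that $h+g\lambda\rho_*=\lambda$ and $-g+h\lambda\rho_*=t$. Apply round $k$ to $e_k+\lambda\psi$. By Prop. 3, step 1 leaves $\lambda R\psi$ in $\mathcal H$ and puts $\lambda\sqrt{1-\rho_*^2}\,|\pi^*\rangle_k$ in $\mathcal H_k$. Step 2 maps $e_k+\lambda R\psi$ to

$$(-g+h\lambda\rho_*)e_k+(h+g\lambda\rho_*)\mathbf 1+\lambda(\psi-\mathbf 1)=te_k+\lambda\psi.$$

The round preserves the norm, so $\lambda\sqrt{1-\rho_*^2}=\sqrt{1-t^2}$. It therefore acts as

$$e_k+\lambda\psi\ \longmapsto\ te_k+\sqrt{1-t^2}\,|\pi^*\rangle_k+\lambda\psi.\tag{5}$$

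The part put in $\mathcal H_k$ has squared norm at least $(1-\theta^2)\|\lambda\psi\|^2$ and at most $1$. Hence $\|\lambda\psi\|^2\le W$.

Multiply the initial state by $\sqrt{2N}$ and write it as $(\sum_ke_k+\lambda\psi)-\lambda\psi$. By (5), the first term produces exactly the claimed content of every slot. For the second term, slot $k$ is empty when round $k$ starts, so each round multiplies the norm of the component in $\mathcal H$ by at most $\theta$. After $N$ rounds, that norm is at most $\theta^N\sqrt W$. By unitarity, the later slots receive at most this norm in total. The error is thus at most $\theta^N\sqrt{W/(2N)}\le\eta$. ∎

The final amplitude on $N^{-1/2}\sum_{k>N}e_k$ is real and within $\eta$ of $t/\sqrt2$. By Fact 3, we can thus estimate $t$ to any accuracy $\eta\le1/10$, with failure probability $\zeta$, using $O(W\eta^{-1}\ln(1/\eta)\ln(1/\zeta))$ queries.

**Finding a good guess.** Bisect $[-\beta/2,\beta/2]$. At each midpoint $c$, compute an estimate $\hat t$ of $t$ within $0.1$. If $|\hat t|\le0.3$, stop, which guarantees $|t|\le0.4$. Otherwise $\hat t$ has the sign of $v_*-c$, and we keep the corresponding half. The search stops at the latest when $|v_*-c|\le0.4$, so we cap it at $O(\ln2\beta)$ steps. A total failure probability of $\delta/5$ costs $O(W\Lambda^2)$ queries.

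**Sampling.** With this guess, run the circuit for $\eta=\delta/20$ and measure. Accept if the outcome lies in some $\mathcal H_k$ with $k>N$, and output the original bits. The ideal accepted component has squared norm $(1-t^2)/2\ge0.42$. So a run is accepted with probability at least $1/4$, and its conditional law is within $4\eta=\delta/5$ of $\pi^*$. After $O(\ln(1/\delta))$ runs, the probability that none is accepted is at most $\delta/5$. These runs cost $O(W\Lambda^2)$ queries.

**Estimating the value.** With the same guess, estimate $t$ within $\delta/5$, with failure probability $\delta/5$, and clip the estimate to $[-0.4,0.4]$. We have $v_*=c+2\operatorname{artanh}t$, and $2\operatorname{artanh}$ is $2.4$-Lipschitz on this interval. This gives $v_*$ within $\delta/2$, using $O(W\Lambda^2/\delta)$ queries.

**Putting things together.** We store the direct sum with a label register of $O(\ln N)$ qubits. A round then uses $O(n'+\ln N)$ gates, plus the arithmetic that turns $r(x)$ into a rotation angle. A precision of $O(\beta+\ln(nB/\delta))$ bits makes the total effect of rounding at most $\delta/5$. This gives the stated gate count.

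The sampler has five sources of error, each at most $\delta/5$: Prop. 2, the guess, the absence of an accepted run, Lemma 2 and rounding. The value estimate fails with probability at most $3\delta/5$. Otherwise, its error on the original $v_*$ is at most $\delta/2+\delta/5$, so its error on $V^*$ is at most $\delta/\beta$. ∎

### B.6 Proof of Theorem 3

**Sketch of proof.** We hide a random walk with small steps in a block of stages. The walk is driven either by the actions or by chance, and its endpoint decides at random which of the two holds in the next block. Control is valuable, and the gap in value survives $L$ blocks. However, each block multiplies the evidence carried by the queries by at most the step size.

**Proof.** The case $L=0$ is trivial, so let $L\ge1$ and $k=\lfloor H/L\rfloor-1$.

**The instances.** A stage consists of an action $a\in\{-1,1\}$, followed by a uniform chance symbol $\omega\in\{1,\dots,M\}$, with $M$ a power of two. The state is the history, so the MDP is a known tree with edges $(a,\omega)$. We group its stages into $L$ blocks of $k+1$ stages. Any remaining stages have no effect on the return.

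The returns are generated from hidden variables, with parameters $y_0$ and $\kappa>0$. The root of each block has a type in $\{0,1\}$ and position $y_0$. In the first $k$ stages of the block, each edge adds $\pm\kappa$ to the position, according to the type:

- in type 0, all edges receive independent uniform signs;
- in type 1, each node $u$ receives an independent uniform sign $s_u$, and its edge $(a,\omega)$ has sign $as_u$.

In the last stage, each edge out of a node at position $y$ leads to an *exit*. Its type is $1$ with probability $\Phi(y)$, independently of the other exits. An exit is the root of the next block. After $L$ blocks it is a leaf, and its return is its type. Let $P_\tau$ be the law of the returns when the first block has type $\tau$.

**Lemma 3.** *If the event $\mathcal E$ prescribes the returns of $q$ distinct leaves, then*

$$\min\{1,\,|\ln(P_1(\mathcal E)/P_0(\mathcal E))|\}\le\kappa^Lq.$$

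*Proof.* For a node $i$ that has a type, let $P^i_\tau$ be the probability of the prescriptions below it, given that its type is $\tau$. Set $\lambda_i=\ln(P_1^i/P_0^i)$ and $w_i=\min\{1,|\lambda_i|\}$. A prescribed leaf has weight $1$, and any other leaf has weight $0$. It suffices to show that the root of a block has weight at most $\kappa\sum_iw_i$, the sum being over its exits.

Given the signs in the block, the probability of the prescriptions is $\exp\sum_ig_i(y_i)$. Here $y_i$ is the position preceding exit $i$, and

$$g_i(y)=\ln\left(\Phi(y)P^i_1+(1-\Phi(y))P^i_0\right).$$

We have $g_i'(y)=\Phi(y+\lambda_i)-\Phi(y)$, so $|g_i'|\le w_i$.

We switch the nodes of the block from the type-0 rule to the type-1 rule, one at a time. When switching $u$, fix all signs except the signs $\xi_e$ on the edges out of $u$. The probability then has the form $C\exp(\sum_ed_e\xi_e)$, with $|d_e|\le\kappa\sum_{i\text{ below }e}w_i$. Its average is $C\prod_e\cosh d_e$ under the first rule and $C\cosh(\sum_ea_ed_e)$ under the second.

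The function $f=\ln\cosh$ is even, with $f(0)=0$ and $0\le f''\le1$. Hence $|f(s+s')-f(s)-f(s')|\le|ss'|$. By induction, the logarithms of the two averages differ by at most $\sum_{e<e'}|d_ed_{e'}|$. This is at most $\kappa^2\sum w_iw_j$, summed over the pairs of exits whose paths separate at $u$. The last bound does not depend on the fixed signs, so it survives averaging over them.

Each pair of exits separates at a single node. Summing over all switches, the log-likelihood ratio at the root of the block is at most $(\kappa\sum_iw_i)^2$ in absolute value. We conclude with $\min\{1,s^2\}\le s$ for $s\ge0$. ∎

**Lemma 4.** *Let $Y=y_0+\kappa S$, where $S$ is a sum of $k$ independent uniform signs. Define $\Delta_0=\beta$ and*

$$\Delta_{j+1}=\ln\mathbb E\,e^{\Delta_j\Phi(Y)}-\Delta_j\,\mathbb E\,\Phi(Y).\tag{6}$$

*There are constants $\bar v_0,\bar v_1$ with $\bar v_1-\bar v_0=\Delta_L$ such that $\mathbb E_{P_\tau}|\beta V^*-\bar v_\tau|\le2^{H+1}\beta/\sqrt M$.*

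*Proof.* Define ideal values, on the scale of $\beta V$, by replacing each average over $\omega$ with the expectation over the hidden variables of a child. They depend only on the stage, the type and the position. Let $\bar v^j_\tau$ be the ideal value of a node of type $\tau$ with $j$ whole blocks left, and suppose that $\bar v^j_1-\bar v^j_0=\Delta_j$.

In the preceding block, the ideal value just before the last stage is $\bar v^j_0+\Delta_j\Phi(y)$. In type 0, both actions always have the same ideal value, so $\bar v_0^{j+1}=\bar v_0^j+\Delta_j\mathbb E\Phi(Y)$. In type 1, the two actions lead to $y+\kappa$ and $y-\kappa$ in some order, so $\bar v_1^{j+1}=\bar v_0^j+\ln\mathbb Ee^{\Delta_j\Phi(Y)}$. This gives (6).

Let $e_h$ be the largest expected absolute difference between the true and ideal values, given the type and position, with $h$ stages left. For each action, the average over the $M$ children has expected error at most $e_{h-1}+\beta/\sqrt M$. The error of the soft maximum is at most the sum of the two errors. So $e_h\le2(e_{h-1}+\beta/\sqrt M)$, and $e_0=0$ gives the claim. ∎

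**From estimation to testing.** Let $M$ be the least power of two with $2^{H+1}/\sqrt M\le\varepsilon/100$. Then $n=O(H^2)$ in both settings. By Markov's inequality, $|\beta V^*-\bar v_\tau|\le\beta\varepsilon$ with probability at least $0.99$. If $\Delta_L>4\beta\varepsilon$, an estimator therefore yields a test that accepts with probability at least $0.66$ under $P_1$ and at most $0.34$ under $P_0$.

Suppose that the test makes $q\le\kappa^{-L}/2$ queries. Once its internal randomness is fixed, each transcript is an event of the form in Lemma 3. The two acceptance probabilities then have ratio at most $e^{1/2}<0.66/0.34$, a contradiction. It remains to choose parameters with $\Delta_L>4\beta\varepsilon$ and $\kappa\le H^{-1/4}$. Note that (6) implies $0\le\Delta_j\le\beta$.

**Setting (a).** Let $\ell=\ln\beta\ge1$, $y_0=-2\ell$ and $\kappa^2=\ell/(2k)$. Since $H/L\ge72\ell\sqrt H$, we have $k\ge32\ell\sqrt H$ and $\kappa\le H^{-1/4}$.

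Hoeffding's inequality gives $\mathbb P(Y\ge-\ell)\le1/\beta$. As $\Phi(-\ell)\le1/\beta$, we get $\mathbb E\Phi(Y)\le2/\beta$.

Now bias each sign to have mean $\sqrt{32\ell/k}\le1$. The KL divergence of a biased sign from a uniform one is at most its squared mean, so the total divergence is at most $32\ell$. Under this law, $Y$ has mean $2\ell$, and the same bounds show that $\Phi(Y)$ has mean at least $1-2/\beta$. By the Gibbs variational inequality,

$$\Delta_{j+1}\ge\Delta_j(1-4/\beta)-32\ell\ge\Delta_j-36\ell.$$

Hence $\Delta_L\ge\beta/2>4\beta\varepsilon$.

**Setting (b).** Let $y_0=0$ and $\kappa=k^{-1/2}$. Here $k\ge\sqrt H$, so $\kappa\le H^{-1/4}$. We have $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so the Paley-Zygmund inequality gives $\mathbb P(|Y|\ge\frac12)\ge\frac3{16}$. Since $Y$ is symmetric, $\Phi(y)=\frac12+\frac12\tanh\frac y2$ and $\Delta_j\le1$,

$$\Delta_{j+1}=\ln\mathbb E\cosh\left(\tfrac12\Delta_j\tanh\tfrac Y2\right)\ge\ln\left(1+\tfrac3{128}\tanh^2(\tfrac14)\,\Delta_j^2\right)\ge10^{-3}\Delta_j^2.$$

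Hence $\Delta_L\ge1000^{1-2^L}\ge1000/H>4\varepsilon$.

**Sampling.** In setting (a) with $L\ge1$, we have $\beta\ge72$. Add a first decision between entering the instance and receiving a constant return, chosen within $0.01$ of $(\bar v_0+\bar v_1)/(2\beta)$. With probability at least $0.99$, the two options differ in value by at least $0.14$, in the direction given by the type. The first action of $\pi^*$ then reveals the type with probability at least $\Phi(0.14\beta)>0.99$. A sampler within total variation $1/4$ is thus a test that succeeds with probability at least $0.99\cdot0.74>0.66$, and the same lower bound applies. ∎
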